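# RISK-AVERSE LEARNING WITHOUT PROJECTIONS: GLOBAL CONVERGENCE AT OPTIMAL RATES AND A COMPLEXITY DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
Risk-averse learning minimizes the mean of a convex loss subject to a bound on its variance. Projection-free methods have been proposed for this task, but their guarantees need a convex feasible set, and the variance constraint is nonconvex already for logistic regression. This paper determines when the task can be solved globally. First, for logistic regression it is NP-hard to find a feasible linear model noticeably better than the zero model, even when a nearly perfect one exists. Second, this obstacle disappears if the learner may cap the confidence of its predictions. For convex margin losses and convex negative log-likelihoods, proximal stochastic gradient steps followed by capping satisfy the constraint exactly. They match the global optimum at the rates $O(1/\sqrt T)$ and $O(1/T)$ for convex and strongly convex regularizers, with no curvature term. A one-pass version attains the minimax rate for the population problem. Third, consider regression with a convex, coercive residual loss of subexponential growth. Assuming that sparse noisy parities are hard, the task is solvable in polynomial time, with predictors of any form, if and only if the loss is a polynomial.

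**INDEX TERMS**
Risk-averse learning, projection-free optimization, nonconvex constraints, improper learning.

## I. INTRODUCTION

A model with a small average loss may still perform very unevenly across instances. Risk-averse learning prevents this by constraining the variance of the loss. Since projection onto the resulting set is expensive, Li, Cao, and Chen [1] combined proximal stochastic gradient steps with the approximate projection of Levy and Krause [2]. They stated rates of $O(1/\sqrt T)$ and $O(\log T/T)$, with constants depending on the curvature of the set. Risk-averse learning is their motivating example and the subject of all their experiments.

However, that analysis needs a convex constraint. The variance of a linear loss is convex, but the variance of the logistic loss, used in half of those experiments, is not. The same difficulty has limited sample variance penalization since its introduction [3], [4]. This raises two questions:

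- For which losses can risk-averse learning be solved globally and efficiently?
- When it can, does a fully projection-free method achieve the optimal rate?

The answers depend on what the learner may return. If it must return a linear model, logistic regression is inapproximable. We therefore allow an *improper* predictor, one outside the model class. It is evaluated with the original loss and constraint, and it is compared with the globally best feasible model.

The contributions are as follows.

- For classification and likelihood models, capping the predictions at one level turns the problem into convex minimization without the constraint (Theorem 1). This gives exact feasibility and the rates $O(1/\sqrt T)$ and $O(1/T)$ (Theorem 2). The result also covers variance penalties and other convex measures of dispersion.
- A method using one sample per iteration solves the population problem (Theorem 3). No learner has a better worst-case rate (Theorem 4).
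- Over linear models, risk-averse logistic regression is NP-hard to approximate, even with any constant slack in the constraint (Theorem 5).
- For regression, the tractable losses are exactly the polynomials, under the assumptions in the abstract (Theorem 6). Least squares is tractable, whereas the absolute, Huber, quantile, and log-cosh losses are not.

Section II reviews earlier work, and Section III states the problem. Sections IV and V give the algorithms and their rates. Section VI proves the complexity results, and Section VII concludes.

## II. RELATED WORK

### A. PROJECTION-FREE OPTIMIZATION

Projections can be replaced by linear optimization [5], separation queries [6], or line searches and normal vectors [1], [2], [7]. These guarantees all assume a convex feasible set, so they do not cover risk-averse logistic regression.

### B. RISK-AVERSE OPTIMIZATION

Maurer and Pontil [3] proposed minimizing the mean plus $\lambda$ times the standard deviation, and left its efficient implementation open. Boosting methods decrease such objectives without a global guarantee [8]. Duchi and Namkoong [4] introduced a convex, distributionally robust surrogate. For bounded losses it is within $O(\lambda^2)$ of the penalized objective, and the two agree when the variance is large enough. Levy et al. [9] gave stochastic methods for the surrogate. These results do not deliver the optimum of the nonconvex problem for arbitrary $\lambda$ or under a hard constraint.

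### C. IMPROPER LEARNING

Kernel lifts handle some nonconvex losses and constraints, at a cost exponential in a Lipschitz parameter [10], [11]. Improper prediction also improves rates for ordinary logistic regression [12], and clipping is a classical device [13]. Our algorithm for polynomial losses combines such a lift with the prediction of moments, in the spirit of [14], and a distance penalty [15]. Sparse parities were used to prove hardness of agnostic learning in [16].

Our convex objective is the *monotone hull* from mathematical finance [17], [18], where withdrawing cash can improve a mean–variance criterion [19]. For the standard deviation penalty it is the surrogate of [4], the closest earlier work. The new point is that a valid prediction rule attains the value of this hull without seeing the label, although for nonpolynomial regression losses no efficiently learnable rule can do so.

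## III. PRELIMINARIES

### A. NOTATIONS

Norms are Euclidean unless indicated, and $\operatorname{avg}$ means $\frac1T\sum_{t=1}^T$. An instance $z=(a,y)$ consists of features and a label. A prediction $p$ incurs a loss $\ell(p,y)\ge0$. A model $x\in\mathbb R^d$ predicts $p_x(a)$, and $f(x)$ denotes the random variable $f(x;z)=\ell(p_x(a),y)$. Given $\sigma>0$, the problem is

$$\min_x\ F(x):=\mathbb E f(x)+r(x)\quad\text{subject to}\quad \operatorname{Var}f(x)\le\sigma^2. \tag{1}$$

In the *finite-sum* setting of [1], $z$ is uniform over $n$ instances, and random variables are vectors in $\mathbb R^n$. There we treat the more general objective

$$F(x):=\mathbb E f(x)+\mathcal D(f(x))+r(x). \tag{2}$$

The *dispersion* $\mathcal D:\mathbb R^n\to[0,\infty]$ is closed, convex, and invariant under permutations. It satisfies $\mathcal D(0)=0$ and $\mathcal D(v+t\mathbf 1)\le\mathcal D(v)$ for $t\ge0$. The convex indicator of $\{\operatorname{Var}v\le\sigma^2\}$ gives (1). Other examples are penalties or constraints on the standard deviation, mean absolute deviation, or range.

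**Example 1:** Let $\phi(u)=\log(1+e^{-u})$, and take two instances with losses $\phi(x)$ and $\phi(2x)$. The variance vanishes at $x=0$, is positive for $x>0$, and tends to zero as $x\to\infty$. For small $\sigma$, the feasible set is disconnected.

### B. CAPPED PREDICTIONS

**Definition 1 (Cap):** A loss is *$B$-cappable* if every prediction $p$ and level $c\in[0,B]$ determine a prediction $p^c$ such that, for every $y$,

$$c\le\ell(p^c,y)\le\max\{c,\ell(p,y)\}, \tag{3}$$

and $c\mapsto\ell(p^c,y)-c$ is continuous and nonincreasing.

**Example 2 (Margin losses):** Let $\ell(p,y)=\phi(yp)$ with $y=\pm1$. Suppose $\phi$ is convex, $\inf\phi=0$, and $\phi(u)<\phi(0)=B$ for some $u>0$. This includes the logistic, hinge, and exponential losses. Put $t_c=\inf\{u\ge0:\phi(u)\le c\}$, and obtain $p^c$ by clipping $p$ to $[-t_c,t_c]$. The loss becomes $c$ if $yp>t_c$, is unchanged if $|p|\le t_c$, and falls to $\phi(-t_c)$ if $yp<-t_c$. Definition 1 holds because $\phi$ decreases on $(-\infty,t_c]$ and $t_c$ decreases continuously in $c$.

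**Example 3 (Likelihoods):** Let $\ell(p,y)=-\log p(y)$, where $p$ is a density with $0<p\le1$. The reference measure is either counting measure on $k$ labels, with $B=\log k$, or has infinite mass, with any $B$. This includes softmax, Poisson, and unit-variance Gaussian models. Put
$$p^c=\min\{e^{-c},s_cp\},$$
where $s_c\ge1$ is the smallest normalizing factor. Then $\ell(p^c,y)=\max\{c,\ell(p,y)-\log s_c\}$, and $s_c$ is nondecreasing. Continuity follows because $s_c\in[1,s_B]$ and all normalizing factors at a given level produce the same density.

The *capped model* $(x,c)$ predicts $p_x(a)^c$. Its loss is denoted by $f^c(x)$. Its objective $F(x,c)$ and its feasibility are defined by replacing $f(x)$ with $f^c(x)$ in (1) or (2).

## IV. CAPPED PROXIMAL STOCHASTIC GRADIENT

### A. ALGORITHM DESIGN

In the finite-sum setting, define the monotone hull

$$\rho(v)=\min_{Z\ge v}\{\mathbb EZ+\mathcal D(Z)\},\qquad \Phi(x)=\rho(f(x))+r(x). \tag{4}$$

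Algorithm 1 minimizes $\Phi$. Algorithm 2 takes the place of the projection and is called only once.

**Algorithm 1: Capped Proximal Stochastic Gradient**

**Require:** Step sizes $\eta_t$, weights $\omega_t$, and $x_1=0$.

1. For $t=1,\dots,T$:
   - Compute $q\in\partial\rho(f(x_t))$.
   - With probability $q_i$, take $g_t\in\partial f(x_t;z_i)$. With the remaining probability, take $g_t=0$.
   - Set $x_{t+1}=\operatorname{prox}_{\eta_tr}(x_t-\eta_tg_t)$.
2. Return $\operatorname{Cap}\big(\sum_t\omega_tx_{t+1}/\sum_t\omega_t\big)$.

**Algorithm 2: $\operatorname{Cap}(x)$**

1. If $\rho(f(x))>B$, return $(0,B)$.
2. Let $Z$ attain $\rho(f(x))$. Find $c\in[0,B]$ with $\mathbb Ef^c(x)=\mathbb EZ$, and return $(x,c)$.

When only independent samples are available, $\rho$ cannot be evaluated. Algorithm 3 then solves (1) by stochastic primal–dual steps [20], tracking a mean $m_t$ and a multiplier $\nu_t$. Its parameters $B,G,R,S$ are specified in Section V. We write $[\cdot]_I$ for clipping to an interval $I$, and set $-1/0=-\infty$.

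**Algorithm 3: One-Pass Capped Proximal Stochastic Gradient**

**Require:** $\delta\in(0,1)$, $D=B+GR$, $\Lambda=4S$, $\epsilon=D\sqrt{\log(5/\delta)/T}$, $\gamma=\epsilon/\sigma$, and $\eta=R/(G\Lambda\sqrt T)$.

1. If $\gamma>1/8$, return $(0,B)$. Otherwise set $x_1=0$ and $m_1=\nu_1=0$.
2. For $t=1,\dots,T$, draw $z_t$, take $g_t\in\partial f(x_t;z_t)$, and set
$$w_t=\max\{f(x_t;z_t)-m_t,\,-1/\nu_t\},\qquad q_t=1+\nu_tw_t,$$
$$x_{t+1}=\operatorname{prox}_{\eta r}(x_t-\eta q_tg_t),$$
$$m_{t+1}=\Big[m_t+\frac{B\nu_tw_t}{\Lambda\sqrt T}\Big]_{[0,B]},\qquad \nu_{t+1}=\Big[\nu_t+\frac{\Lambda(w_t^2-\sigma^2)}{D\sigma^2\sqrt T}\Big]_{[0,\Lambda/\sigma]}.$$
3. Set $V=\operatorname{avg}w_t^2/\sigma^2$, $\zeta=\max\{V-1,0\}$, $\theta=1/(1+\gamma+\zeta)$, and
$$\hat x=\theta\operatorname{avg}x_t,\qquad \hat m=\theta\big(\operatorname{avg}(m_t+w_t)+\epsilon\big)+(1-\theta)B.$$
4. If $\hat m+r(\hat x)+4\epsilon>B$, return $(0,B)$.
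5. Let $M(c)$ be the average of $f^c(\hat x)$ over $T$ fresh samples. Take $c=0$ if $M(0)\ge\hat m+2\epsilon$, and otherwise solve $M(c)=\hat m+2\epsilon$. Return $(\hat x,c)$.

### B. IMPLEMENTATION ANALYSIS

For the variance constraint, (4) has an explicit solution. If $\operatorname{Var}v\le\sigma^2$, take $Z=v$ and $q_i=1/n$. Otherwise choose $b$ so that $Z=\max\{v,b\}$ has variance $\sigma^2$, and put
$$\beta=\mathbb EZ-b,\qquad q_i=\frac{Z_i-b}{n\beta}.$$
To verify this, let $Z'\ge v'$ and $\operatorname{Var}Z'\le\sigma^2$. Then
$$\langle q,v'\rangle\le\langle q,Z'\rangle=\mathbb EZ'+\operatorname{Cov}(Z,Z')/\beta\le\mathbb EZ'+\sigma^2/\beta,$$
with equality at $(v',Z')=(v,Z)$. Hence $Z$ is optimal and $q\in\partial\rho(v)$.

An iteration of Algorithm 1 thus needs the $n$ loss values, one sort, one stochastic gradient, and one proximal step. A single query of the constraint in [1] already needs those $n$ values. An iteration of Algorithm 3 costs $O(d)$ for binary linear classification with an $\ell_1$ regularizer on a ball. In both algorithms, $c$ is found by scalar bisection, which we treat as exact.

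## V. CONVERGENCE ANALYSIS

**Assumption 1:**

- Each $f(\cdot;z)$ is finite and convex, with subgradients of norm at most $G$ on $\operatorname{dom}r$.
- The regularizer is closed and convex, and $r\ge r(0)=0$.
- The loss is $B$-cappable, and $f(0;z)\le B$.
- The problem has a global minimizer $x_*$, with $\|x_*\|\le R$.

By (3), the capped model $(0,B)$ has constant loss $B$. It is therefore feasible, with objective $B$.

**Assumption 2 (for Algorithm 3):** The domain of $r$ lies in the ball of radius $R$ about $0$, and $\sigma\le D$. The number $S\ge1$ satisfies $B-F(x_*)\le S\sigma$.

Here $0\le f\le D$, so a larger $\sigma$ would make the constraint vacuous. The number $S$ bounds the gain per unit of standard deviation, like a Sharpe ratio. The choice $S=\max\{1,B/\sigma\}$ is always valid.

**Lemma 1:** If $Z$ is bounded, $Z\ge f(x)$, and $\mathbb EZ=\mathbb Ef^c(x)$, then $\mathbb E\psi(f^c(x))\le\mathbb E\psi(Z)$ for every convex $\psi:\mathbb R\to\mathbb R$.

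**Proof:** The means agree, so we may subtract from $\psi$ a supporting affine function at $c$. Then $\psi\ge\psi(c)=0$, and $\psi$ is nondecreasing on $[c,\infty)$. Where $f(x)\le c$, (3) gives $f^c(x)=c$. Elsewhere it gives $c\le f^c(x)\le Z$. In both cases $\psi(f^c(x))\le\psi(Z)$. ∎

**Theorem 1:** Under Assumption 1, $\rho(f(\cdot))$ is finite, convex, and $G$-Lipschitz on $\operatorname{dom}r$. For every $x$, objective (2) satisfies
$$F(\operatorname{Cap}(x))\le\Phi(x)\le F(x).$$

**Proof:** A large constant $Z$ has finite value in (4), and the sublevel sets are compact, so the minimum is attained. The function $\rho$ is convex and nondecreasing, and $\rho(v+t\mathbf1)\le\rho(v)+t$ for $t\ge0$. Its subgradients therefore satisfy $q\ge0$ and $\sum_iq_i\le1$. Thus $\rho(f(\cdot))$ is convex, and it has the subgradient $\sum_iq_ig^{(i)}$, where $g^{(i)}\in\partial f(x;z_i)$. This vector has norm at most $G$.

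Taking $Z=f(x)$ gives $\Phi\le F$. If $\rho(f(x))>B$, then $F(0,B)=B\le\Phi(x)$. Otherwise the optimal $Z$ satisfies
$$\mathbb Ef^0(x)\le\mathbb Ef(x)\le\mathbb EZ\le B\le\mathbb Ef^B(x),$$
so the required $c$ exists by continuity. By the Hardy–Littlewood–Pólya and Birkhoff theorems [21], the conclusion of Lemma 1 means that $f^c(x)$ is a convex combination of permutations of $Z$. Hence $\mathcal D(f^c(x))\le\mathcal D(Z)$, and $F(x,c)\le\Phi(x)$. ∎

**Theorem 2:** Under Assumption 1, the output $(\hat x,c)$ of Algorithm 1 is always feasible. With $\eta_t=R/(2G\sqrt T)$ and $\omega_t=1$,
$$\mathbb EF(\hat x,c)-F(x_*)\le\frac{2GR}{\sqrt T}.$$
If $r$ is $\alpha$-strongly convex, then with $\eta_t=2/(\alpha t)$ and $\omega_t=t+1$,
$$\mathbb EF(\hat x,c)-F(x_*)\le\frac{16G^2}{\alpha T}.$$

**Proof:** By Theorem 1, it suffices to bound $\Phi$ at the weighted average. This part is standard, with weights as in [22]. Let $s=\|x_{t+1}-x_t\|$, and take $\alpha=0$ in the first case. For every $u\in\operatorname{dom}r$, optimality of the proximal step gives

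$$\langle g_t,x_{t+1}-u\rangle+r(x_{t+1})-r(u)\le\frac{\|x_t-u\|^2-(1+\alpha\eta_t)\|x_{t+1}-u\|^2-s^2}{2\eta_t}. \tag{5}$$

The vector $g_t$ is an unbiased subgradient of $\rho(f(\cdot))$ at $x_t$. Moving between $x_t$ and $x_{t+1}$ changes each of $\rho(f(\cdot))$ and $\langle g_t,\cdot\rangle$ by at most $Gs$. Since $2Gs-s^2/(2\eta_t)\le2\eta_tG^2$,
$$\mathbb E\Phi(x_{t+1})-\Phi(u)\le\frac{\mathbb E\|x_t-u\|^2-(1+\alpha\eta_t)\mathbb E\|x_{t+1}-u\|^2}{2\eta_t}+2\eta_tG^2.$$
Averaging with $u=x_*$ proves the first bound.

For the second, let $u$ minimize $\Phi$. Strong convexity gives
$$\alpha\|u\|^2\le r(u)-r(0)+\Phi(0)-\Phi(u)\le G\|u\|.$$
With weights $t+1$, the distance terms telescope to at most $\alpha\|u\|^2/2\le G^2/(2\alpha)$. The other terms sum to at most $8G^2T/\alpha$. Divide by $\sum_t\omega_t=T(T+3)/2$. ∎

**Insight 1:** Neither curvature nor $\sigma$ appears in Theorem 2. The nonconvex problem is solved at the optimal rates of unconstrained nonsmooth convex minimization [23].

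We turn to Algorithm 3. Put
$$W_t(z)=\max\{f(x_t;z)-m_t,-1/\nu_t\},\qquad m_*=\mathbb Ef(x_*),\qquad u_t=f(x_*;z_t)-m_*.$$
Expectations of $W_t$ and $f^c(\hat x)$ are over $z$ only.

**Lemma 2:** Under Assumptions 1 and 2, if $\gamma\le1/8$, then with probability at least $1-\delta$:

- (a) $\operatorname{avg}u_t\le\epsilon$ and $\operatorname{avg}(\mathbb EW_t-w_t)\le\epsilon$;
- (b) $\operatorname{avg}\nu_t(u_t^2-\sigma^2)\le2\Lambda\epsilon$;
- (c) $\operatorname{avg}\mathbb EW_t^2\le\sigma^2/\theta^2$;
- (d) $\sup_c|M(c)-\mathbb Ef^c(\hat x)|\le2\epsilon$.

**Proof:** Let $L=\log(5/\delta)$. We show that each of the five inequalities fails with probability at most $e^{-L}$. Part (a) is the Azuma–Hoeffding inequality for increments with conditional range $D$.

For (b), the martingale differences $\nu_t(u_t^2-\operatorname{Var}f(x_*))$ are at most $b=\Lambda D^2/\sigma$, and their conditional variances are at most $v=\Lambda^2D^2$. Freedman's inequality [24] bounds their sum by $\sqrt{2TvL}+2bL/3\le2T\Lambda\epsilon$.

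For (c), note that $|W_t|\le D$. For $X\in[0,D^2]$ and $\lambda=\gamma/D^2$, we have $\log\mathbb Ee^{-\lambda X}\le-\lambda(1-\gamma/2)\mathbb EX$. Markov's inequality for the resulting supermartingale gives
$$(1-\gamma/2)\operatorname{avg}\mathbb EW_t^2\le\sigma^2V+\frac{L}{\lambda T}=\sigma^2(V+\gamma).$$
Moreover, $(V+\gamma)/(1-\gamma/2)\le(1+\zeta)(1+\gamma)^2\le(1+\gamma+\zeta)^2$.

For (d), condition on $\hat x$. The function $h_c=f^c(\hat x)-c$ takes values in $[0,D]$ and is continuous and nonincreasing in $c$. Attach to each sample an independent $U$, uniform on $[0,D]$, and let $\tau=\inf\{c:h_c\le U\}$. Then $h_c=D\Pr_U(\tau>c)$. The empirical distribution function of $\tau$ has uniform error above $s$ with probability at most $2e^{-2Ts^2}$ [25]. By integration and Jensen's inequality, the supremum in (d) has expectation at most $1.26D/\sqrt T$. The bounded differences inequality adds $D\sqrt{L/(2T)}$, and the total is below $2\epsilon$. ∎

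**Theorem 3:** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 3 returns a capped model that satisfies the population constraint exactly and has objective at most
$$F(x_*)+S\min\Big\{\sigma,\ 27D\sqrt{\log(5/\delta)/T}\Big\}.$$

**Proof:** If $\gamma>1/8$, the excess is at most $S\sigma<8S\epsilon$. Otherwise we work on the event of Lemma 2.

*Feasibility.* Let $Z=\theta\operatorname{avg}(m_t+W_t)+(1-\theta)B$. Convexity gives $Z\ge f(\hat x)$. Parts (a) and (c) give $\mathbb EZ\le\hat m$ and $\operatorname{Var}Z\le\sigma^2$.

If step 5 is reached, its level exists because $M(B)\ge B$. Part (d), together with $\mathbb Ef^0(\hat x)\le\hat m$, shows that
$$\hat m\le\mathbb Ef^c(\hat x)\le\hat m+4\epsilon.$$
Add a nonnegative constant to $Z$ so that its mean equals $\mathbb Ef^c(\hat x)$. Lemma 1 then gives $\operatorname{Var}f^c(\hat x)\le\sigma^2$. Taking step 4 into account, the output is feasible, with objective at most

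$$\min\{B,\ \hat m+r(\hat x)+4\epsilon\}. \tag{6}$$

*Optimality.* By (6), we may assume $F(x_*)\le B$, so that $m_*\in[0,B]$. The convex function $w+\nu_tw^2/2$ has derivative $q_t\ge0$ at $w_t$. Also, $q_t=0$ unless $w_t=f(x_t;z_t)-m_t$. Hence

$$m_t+w_t+\tfrac{\nu_t}2w_t^2-\big(m_*+u_t+\tfrac{\nu_t}2u_t^2\big)\le q_t\langle g_t,x_t-x_*\rangle+(1-q_t)(m_t-m_*). \tag{7}$$

As in self-bounding analyses [26], we control the gradients through the observed quantity $V$:
$$\operatorname{avg}q_t^2\le2\Lambda^2(1+V),\qquad \operatorname{avg}(1-q_t)^2\le\Lambda^2V,\qquad \operatorname{avg}(w_t^2-\sigma^2)^2\le D^2\sigma^2(1+V).$$
Summing (5) shows that an update with fixed step $\eta$ has regret at most the initial squared distance over $2\eta$, plus $\eta/2$ times the sum of squared gradient norms. Apply this to the three updates, using $r(x_1)=0$. For every $\nu\in[0,\Lambda/\sigma]$,

$$\begin{aligned}
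\operatorname{avg}\big[q_t\langle g_t,x_t-x_*\rangle+r(x_t)-r(x_*)\big]&\le\Lambda GR\,(3/2+V)/\sqrt T,\\
\operatorname{avg}(1-q_t)(m_t-m_*)&\le\Lambda B\,(1+V)/(2\sqrt T),\\
\operatorname{avg}(\nu-\nu_t)(w_t^2-\sigma^2)/2&\le\Lambda D\,(2+V)/(4\sqrt T).
\end{aligned}$$

The right sides sum to at most $2\Lambda\epsilon(2+\zeta)$. Choose $\nu=\Lambda/\sigma$ if $V>1$, and $\nu=0$ otherwise. Combining with (7), (a), and (b), we obtain
$$\operatorname{avg}(m_t+w_t+r(x_t))+\epsilon-F(x_*)\le2\epsilon+5\Lambda\epsilon+\Lambda\zeta\Big(2\epsilon-\frac\sigma2\Big)\le22S\epsilon-S\sigma\zeta.$$
Since $r(\hat x)\le\theta\operatorname{avg}r(x_t)$ and $1-\theta=\theta(\gamma+\zeta)$,
$$\hat m+r(\hat x)-F(x_*)\le\theta\big(22S\epsilon-S\sigma\zeta+(\gamma+\zeta)S\sigma\big)\le23S\epsilon.$$
Substitute this into (6). ∎

**Tightness.** The next result matches Theorem 3 in $S$, $\sigma$, $R$, and $T$ at constant confidence. Its instance places label noise on a rare part of the population, as in [26].

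**Theorem 4:** Let $S\ge2$, $S\sigma\le1/4$, and $R\ge2$. Consider logistic regression with $\|a\|\le1$, where $r$ is the indicator of the ball of radius $R$. For every learner that maps $T$ samples to an arbitrary predictor, there is a distribution satisfying Assumptions 1 and 2 with the following property. With probability at least $1/2$, the output is infeasible or has mean loss above
$$F(x_*)+\frac S{320}\min\{\sigma,R/\sqrt T\}.$$

**Proof:** Put
$$\pi=\frac4{4+S^2},\quad A=\frac{S\sigma}2,\quad \beta^2=\min\Big\{\frac14,\frac R{16\sigma\sqrt T}\Big\},\quad k=\lceil80\pi T\beta^2\rceil+40.$$
Draw $\xi$ uniformly from $\{\pm1\}^k$. With probability $1-\pi$, an instance is $(e_0,+1)$. Otherwise it is *noisy*: $a=e_j$ for a uniform $j\in\{1,\dots,k\}$, and $\mathbb E[y\mid j]=\beta\xi_j$.

Let a predictor output $2s_j$ at $e_j$. Its loss there is $\log2+\log\cosh s_j-ys_j$. Write $\bar s^2=\frac1k\sum_{j\ge1}s_j^2$, and let $\chi$ be the cosine between $\xi$ and $(s_1,\dots,s_k)$, taken as zero if $\bar s=0$. On noisy instances, let the loss have mean $\log2+\mu$ and variance $v$. Then $\mu\ge-\beta\chi\bar s$ and $v\ge(1-\beta^2)\bar s^2$.

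Write the loss at $e_0$ as $\log2+\mu-\Delta/(1-\pi)$. The overall mean is $\log2+\mu-\Delta$, and feasibility is equivalent to $\Delta^2+(1-\pi)v\le A^2$. Since $(1-\pi)(1-\beta^2)\ge1/4$, every feasible predictor satisfies

$$\text{mean}-\log2\ge-\beta\chi\bar s-A+\frac{\bar s^2}{8A}\ge-A-2A\beta^2\chi^2. \tag{8}$$

In particular, $\log2-F(x_*)\le S\sigma$.

For a comparator, take $b=\beta A/2$, $s_j=b\xi_j$ for $j\ge1$, and $\Delta=A-b^2/A$. It is feasible because $v\le b^2$. Its loss at $e_0$ lies in $[\log2-17/64,\log2]$, so its weight on $e_0$ lies in $[0,1]$. Using $\pi A^2\le\sigma^2$, its squared norm is at most
$$1+\beta^2A^2k\le1+80\sigma^2T\beta^4+41/256\le R^2.$$
Since $\mu\le b^2/2-\beta b$, we get $F(x_*)\le\log2-A-A\beta^2/5$. By (8), a feasible output with excess at most $A\beta^2/10$ must have $\chi^2\ge1/20$.

Given the data, the $\xi_j$ are independent. Each label at $e_j$ carries at most $\beta^2$ nats of information about $\xi_j$. Pinsker's inequality therefore gives $\mathbb E\big[\mathbb E[\xi_j\mid\text{data}]^2\big]\le2\pi T\beta^2/k$. The conditional variance of $\chi$ is at most $1/k$, so Cauchy–Schwarz yields
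$$\mathbb E\chi^2\le\frac{2\pi T\beta^2+1}{k}\le\frac1{40}.$$
By Markov's inequality, some $\xi$ has success probability at most $1/2$. Finally, $A\beta^2/10\ge\frac S{320}\min\{\sigma,R/\sqrt T\}$. ∎

## VI. COMPLEXITY ANALYSIS

### A. LINEAR MODELS ARE INAPPROXIMABLE

We use the following result [27], [28]. For every constant $\Gamma>1$, given a set system and an integer $k$, it is NP-hard to distinguish whether some $k$ sets partition the universe or every cover has more than $\Gamma k$ sets.

**Theorem 5:** Fix $K\ge1$ and $\varepsilon\in(0,1/4)$. For finite-sum logistic regression with $r=0$, it is NP-hard to distinguish these cases:

- Some $x$ has $\operatorname{Var}f(x)\le\sigma^2$ and $\mathbb Ef(x)\le\varepsilon$.
- Every $x$ with $\operatorname{Var}f(x)\le K\sigma^2$ has $\mathbb Ef(x)\ge\log2-\varepsilon$.

**Proof:** Let $\phi(u)=\log(1+e^{-u})$, and choose an integer $\tau\ge1$ with $\phi(\tau)\le\varepsilon/2$. Put
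$$Q=\tau\sqrt{2K},\qquad \kappa=\frac{\phi(Q+1)-\phi(Q+1+\varepsilon)}2\le\frac\varepsilon4,\qquad \Gamma=\lceil Q^2/\kappa^2\rceil.$$
Given sets $A_1,\dots,A_N$, let $x=(t,u_1,\dots,u_N)$. Create instances with the following margins:

1. $\Gamma k$ copies of $t$, and for each element $e$, $\Gamma k$ copies of $\sum_{j:e\in A_j}u_j$;
2. one copy of $t+Nu_j$ for each $j$;
3. $k$ copies of $-t$.

Set $\sigma^2=2k\tau^2/n$, where $n$ is the number of instances.

Suppose a partition exists. Take $t=\tau$, with $u_j=\tau$ on its sets and $u_j=0$ elsewhere. All losses equal $\phi(\tau)$, except that $k$ are lower by less than $1$ and $k$ are higher by $\tau$. The variance is at most $\sigma^2$, and the mean is at most $\phi(\tau)+\tau/\Gamma\le\varepsilon$.

Conversely, suppose some $x$ has mean $m<\log2-\varepsilon$ and variance at most $K\sigma^2$. Its squared deviations from $m$ sum to at most $kQ^2$. Losses of type 1 are therefore within $\kappa$ of $m$. Since $\phi(u)\ge\log2-u/2$, their margins are at least $\varepsilon$. Hence $J=\{j:u_j\ge\varepsilon/N\}$ is a cover.

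Type 3 gives $t\le\phi(-t)\le Q+1$. For $j\in J$, convexity of $\phi$ now yields
$$m-\phi(t+Nu_j)\ge\phi(t)-\phi(t+\varepsilon)-\kappa\ge\kappa.$$
Thus $|J|\kappa^2\le kQ^2$, and $|J|\le\Gamma k$. ∎

**Corollary 1:** With $\lambda$ part of the input, minimizing $\mathbb Ef(x)+\lambda\sqrt{\operatorname{Var}f(x)}$ over linear logistic models is NP-hard within every constant factor.

**Proof:** Take $K=\varepsilon^{-2}$ and $\lambda=\varepsilon/\sigma$. The optimum is at most $2\varepsilon$ in the first case and at least $\log2-\varepsilon$ in the second. ∎

Nevertheless, a capped model matches this optimum at the rates of Theorem 2.

### B. A DICHOTOMY FOR REGRESSION

Point predictions in regression cannot be capped, since the label may equal the prediction. Fix a convex function $\phi:\mathbb R\to[0,\infty)$ such that

$$\phi(0)=0,\qquad \phi(u)\to\infty\ \text{ and }\ \log\phi(u)=o(|u|)\quad\text{as }|u|\to\infty. \tag{9}$$

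**Definition 2 (Risk-averse regression):** The loss is $\phi(p-y)$. The learner receives $R,Y\ge1$, $\sigma^2$, $\varepsilon\in(0,1)$, and samples from a distribution on $[-1,1]^d\times[-Y,Y]$. Let $\mathrm{OPT}$ be the least mean loss among linear models with $\|x\|_1\le R$ and variance at most $\sigma^2$. If such a model exists, the learner must return, with probability at least $0.9$, a predictor with mean loss at most $\mathrm{OPT}+\varepsilon$ and variance at most $\sigma^2+\varepsilon$.

The predictor may have any form and may be randomized, in which case its randomness counts toward the variance. Time bounds apply to both learning and prediction.

**Assumption 3 (Sparse noisy parities):** For every $K$ there is a $k$ such that no $O(d^K)$-time algorithm distinguishes the following sources of pairs $(a,b)\in\{0,1\}^d\times\{\pm1\}$ with probability $2/3$. In both, $a$ is uniform. In the *null* source, $b$ is an independent uniform sign. In the *planted* source, $\mathbb E[b\mid a]=\frac12(-1)^{\sum_{i\in I}a_i}$ for an unknown set $I$ of size $k$.

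This is a weak form of the standard assumption used in [16]. Known algorithms take time $d^{\Omega(k)}$ [29].

The reduction needs label noise under which the prediction $0$ is globally optimal and nearby predictions are almost as good. A two-sided exponential density has this property for every loss satisfying (9).

**Lemma 3:** Let $\psi=\phi^2-2c\phi$. For all large $c$ there is a probability density
$$\varrho(\xi)=\begin{cases}\kappa e^{-\xi/\lambda_+},&\xi\ge0,\\ \kappa e^{\xi/\lambda_-},&\xi<0,\end{cases}$$
such that $g(p)=\int\psi(p+\xi)\varrho(\xi)\,d\xi$ is nonnegative for every $p$. As $c\to\infty$, we have $\lambda_\pm\to\infty$, and $g(p)=o(c\kappa)$ for each fixed $p$.

**Proof:** Let $X$ be a standard exponential variable. By (9), the ratio $\mathbb E\phi(\lambda X)^2/\mathbb E\phi(\lambda X)$ is finite and continuous in $\lambda\ge1$. It is at least $\mathbb E\phi(\lambda X)$, which tends to infinity. For large $c$, the ratio therefore equals $2c$ at some $\lambda_+\ge1$, and $\lambda_+\to\infty$. Choose $\lambda_-$ in the same way for $\phi(-\,\cdot)$, and put $\kappa=1/(\lambda_++\lambda_-)$. Then

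$$\int_0^\infty\psi\varrho=\int_{-\infty}^0\psi\varrho=0. \tag{10}$$

By reflection, it suffices to consider $p\ge0$. The ratio $w(u)=\varrho(u-p)/\varrho(u)$ is nondecreasing. It equals $e^{-p/\lambda_-}$ for $u\le0$ and $e^{p/\lambda_+}$ for $u\ge p$. By (10), for every constant $w_0$,
$$g(p)=\int_0^\infty\psi(u)\varrho(u)\,(w(u)-w_0)\,du.$$
Let $u_0>0$ satisfy $\phi(u_0)=2c$. On $[0,\infty)$, the function $\psi$ is nonpositive before $u_0$ and nonnegative after it. The choice $w_0=w(u_0)$ thus gives $g(p)\ge0$. The choice $w_0=w(p)$ gives
$$g(p)\le2c\kappa\,p\,\phi(p)\big(e^{p/\lambda_+}-e^{-p/\lambda_-}\big)=o(c\kappa).\qquad∎$$

**Theorem 6:** Let $\phi$ be convex and satisfy (9).

1. If $\phi$ is a polynomial, risk-averse regression is solvable with $\operatorname{poly}(d,R,Y,1/\varepsilon)$ samples and arithmetic operations.
2. Otherwise, under Assumption 3, it is not solvable in time $C(R,Y,\varepsilon)\,d^K$ for any function $C$ and constant $K$.

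**Proof of part 1:** Let $J=2\deg\phi$, and let $\zeta$ be a small mesh size. Below, $C$ denotes quantities bounded by fixed polynomials in $R$ and $Y$. Let $\mathcal M\subset\mathbb R^J$ be the convex hull of the vectors $(p,\dots,p^J)$, where $p$ ranges over a $\zeta$-grid of $[-R,R]$. For $i=1,2$, write
$$\phi(p-y)^i=L_i\big((p,\dots,p^J),y\big),$$
where $L_i$ is affine in its first argument.

For $\theta=(\theta_1,\dots,\theta_J)$ with $\theta_j\in\mathbb R^{d^j}$ and $\|\theta_j\|_1\le R^j$, put $u_\theta(a)=(\langle\theta_j,a^{\otimes j}\rangle)_{j\le J}$. The predictor associated with $\theta$ finds the point of $\mathcal M$ nearest to $u_\theta(a)$, writes it as a mixture of grid points, and draws $p$ from that mixture.

For a target pair $(m_1,m_2)$, consider the convex function
$$H(\theta)=\sum_{i=1}^2\big|\mathbb EL_i(u_\theta(a),y)-m_i\big|+\mathbb E\operatorname{dist}(u_\theta(a),\mathcal M).$$
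The first two moments of the predictor's loss are within $CH(\theta)$ of $(m_1,m_2)$. Let the pair range over a $\zeta$-grid of $[0,C]^2$. The pair nearest to the loss moments of an optimal model $x_*$ satisfies $m_1\le\mathrm{OPT}+\zeta$ and passes the tests
$$m_2-m_1^2\le\sigma^2+C\zeta,\qquad \min H\le C\zeta,$$
as the choice $\theta_j=x_*^{\otimes j}$ shows.

The parameter $\theta$ has polynomial dimension, and the integrands have polynomial bounds and Lipschitz constants. By Hoeffding's inequality on a net, polynomially many samples estimate all the functions $H$ uniformly within $\zeta$, with probability $0.9$. The subgradient method minimizes each estimate within $\zeta$ in polynomial time. Among the pairs passing both tests, with these errors allowed for, choose one with the least $m_1$. Its predictor has mean at most $\mathrm{OPT}+C\zeta$ and variance at most $\sigma^2+C\zeta$. Take $\zeta=\varepsilon/C$. ∎

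**Proof of part 2:** Fix $k$, and let $j$ be binomial with parameters $k$ and $1/2$. By Fréchet's theorem, a continuous function whose differences of order $k+1$ vanish for every step size is a polynomial. Hence, for some $h>0$, the continuous function
$$\Delta(\xi)=\mathbb E\big[(-1)^j\phi(hj+\xi)\big]$$
is not constant. Choose $\omega$ to be a difference of indicators of two disjoint bounded intervals of equal length, with $\int\omega\Delta>0$. Take $c$ large, and let $\psi,\varrho,\kappa,g$ be as in Lemma 3. Since $\varrho/\kappa\to1$ uniformly on bounded sets, both functions $\varrho\pm\kappa\omega/2$ are probability densities.

*The reduction.* Transform each pair $(a,b)$ by one of two equally likely rules.

- Output $(a,-\xi)$, where $\xi$ has density $\varrho+b\kappa\omega/2$.
- Output $(0,y)$, where $y$ is one of the two solutions of $\phi(-y)=4c$. Choose their probabilities so that $p=0$ minimizes $\mathbb E\phi(p-y)$. This is possible because the slopes of $\phi$ at the two points have opposite signs.

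For a predictor, define

$$\Psi=\mathbb E\psi(p-y)=\text{variance}+(\text{mean}-c)^2-c^2. \tag{11}$$

Under the second rule, every prediction has mean loss at least $4c$. Hence $\mathbb E\psi\ge8c^2$ under that rule, with equality at $p=0$. It also follows that every predictor has overall mean at least $2c$.

*The gap.* For the null source, $\xi$ has density $\varrho$ and is independent of $a$. Lemma 3 gives $\Psi\ge4c^2$ for every predictor. For the planted source, the linear model $x=h\mathbf 1_I$ has

$$\begin{aligned}
\Psi-4c^2&=\tfrac12\mathbb Eg(hj)+\frac\kappa8\int\omega(\xi)\,\mathbb E\big[(-1)^j\psi(hj+\xi)\big]\,d\xi\\
&=-\frac{c\kappa}4\Big(\int\omega\Delta+o(1)\Big).
\end{aligned}$$

Here the first term is $o(c\kappa)$ by Lemma 3, and the contribution of $\phi^2$ to the integral does not depend on $c$. Fix $c$ so that the displayed quantity equals $-\Gamma<0$.

*Bounded labels.* Clip the labels to $[-Y,Y]$, and round them and their probabilities to sufficiently fine rational grids. As $Y$ grows and the grids are refined, the functions $p\mapsto\mathbb E\phi(p-y)$ and $p\mapsto\mathbb E\psi(p-y)$, for each rule and each $b$, converge uniformly on bounded intervals by dominated convergence. They also tend to infinity with $|p|$, uniformly over these approximations, because the label distributions are tight. Thus the infima used above converge.

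We may therefore fix finitely supported label distributions with three properties:

- Every predictor has mean at least $c$.
- Every predictor has $\Psi\ge4c^2-\Gamma/4$ under the null source.
- The model $x$ has $\Psi\le4c^2-3\Gamma/4$ under the planted source.

All these constants, and the planted mean and variance of $x$, depend only on $k$ and $\phi$.

*The test.* Run the supposed learner within its time bound, with $R=\lceil kh\rceil$ and a rational $\sigma^2$ exceeding the planted variance of $x$ by at most $\varepsilon$. Under the planted source, with probability $0.9$, its output has variance at most $\operatorname{Var}f(x)+2\varepsilon$ and mean in $[c,\mathbb Ef(x)+\varepsilon]$. For a small constant $\varepsilon$, (11) gives $\Psi\le4c^2-\Gamma/2$.

Clip the output's predictions to $[-P,P]$, where $P\ge Y$ is a constant with $\phi(\pm P-y)\ge c$ for all $|y|\le Y$. This cannot increase $\Psi$, and it makes $\psi(p-y)$ bounded. A constant number of fresh samples now estimates $\Psi$ within $\Gamma/10$ with probability $0.9$, which distinguishes the two sources. For every fixed $k$, the total time is $O(d^{K+1})$, contradicting Assumption 3. ∎

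**Insight 2:** Tractability depends on the predictions available to the learner. The absolute loss and the Laplace negative log-likelihood differ by a constant, so they define the same problem (1). With point predictions it is hard by Theorem 6. With predictive densities it is solved by Theorem 3.

## VII. CONCLUSION AND FUTURE WORK

For classification and likelihood models, capping solves risk-averse learning globally, with exact feasibility, optimal rates, and no projection onto the feasible set. For logistic regression, leaving the linear class is necessary unless NP-hard problems are tractable. For regression under (9), polynomial losses are tractable, and all others are at least as hard as sparse noisy parities.

The results are theoretical, and no experiments are reported. Two questions remain open: whether the dichotomy extends to losses of exponential growth, and whether risk-averse least squares can be solved with $O(d)$ work per sample.
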